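# The Sharp Measurement Threshold of the Tensor Restricted Isometry Property for Ensembles with Finite Sixth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. proved that a sub-Gaussian measurement ensemble satisfies the tensor Restricted Isometry Property (t-RIP) at tubal rank $r$ with constant $\delta$ once $m\ge C\delta^{-2}r(n_1+n_2+1)n_3$. The constant $C$ is unspecified and depends on the distribution. In this paper we determine its asymptotically optimal value, and we replace the sub-Gaussian hypothesis by a finite sixth moment. We give an explicit threshold $m_*$, independent of the distribution, such that $(1+o(1))m_*$ measurements suffice at every rank as $n_1+n_2\to\infty$. When $r=o(n_1+n_2)$, the property fails with $(1-o(1))m_*$ measurements. There is no restriction on $n_3$, and the moment exponent six cannot be lowered. For square frontal slices and $\delta\to0$, the optimal constant tends to approximately $6.44$.

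## 1 Introduction

In low-rank tensor recovery, a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ is to be reconstructed from $\mathfrak M(\mathcal X)+w$, where $\mathfrak M$ is a linear map into $\mathbb R^m$ and $w$ is noise. Many guarantees for this problem assume that the t-RIP constant $\delta_r$ of $\mathfrak M$ is small. This is the least number such that
$$(1-\delta_r)\|\mathcal X\|_F^2\le\|\mathfrak M(\mathcal X)\|_2^2\le(1+\delta_r)\|\mathcal X\|_F^2$$
whenever $\mathcal X$ has tubal rank at most $r$. To turn such a guarantee into a number of measurements, one needs the actual size of $\delta_r$.

In 2011, Candès and Plan [1] found the right order of $m$ for matrices, that is, for $n_3=1$. In 2019, Zhang et al. [2, Theorem 1] showed that a sub-Gaussian ensemble has $\delta_r\le\delta$ with probability $1-\varepsilon$ if
$$m\ge C\delta^{-2}\max\{r(n_1+n_2+1)n_3,\ \log(1/\varepsilon)\}.\tag{1}$$
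For Gaussian ensembles, Gordon's theorem [3] supplies an explicit value of $C$. We shall see that this value is not optimal.

To our knowledge, exact values have been available only for $r=n_3=1$. In that case the upper isometry constant is determined by the injective norm of an $m\times n_1\times n_2$ tensor, which is the ground state energy of a three-species spherical spin glass. Subag [4] computed this energy assuming convergence, and Dartois and McKenna [5] bounded it from above. In 2025, Bates and Sohn [6] and Stojnic [7] obtained matching bounds for balanced models. In 2026, Chen and Mourrat [8] identified the free energy of all multi-species models on products of spheres. Universality of spherical ground states under minimal moments is due to Sawhney and Sellke [9]. These results concern a fixed number of spheres, and do not describe the set of tensors of general tubal rank.

Our contribution is to find the limit of $\delta_r$ for all $r=o(n_1+n_2)$, all $n_3$, and all distributions with finite sixth moment. This gives the optimal constant in (1), also in the matrix case of [1]. The upper bound holds at every rank, and for Gaussian ensembles it holds in every finite dimension.

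Section 2 fixes notation and Section 3 lists the known results that we use. Section 4 states and proves the main results. Section 5 evaluates the threshold, and Section 6 concludes.

## 2 Notations and preliminaries

Throughout, $1\le r\le\min(n_1,n_2)$ and
$$N=n_1n_2n_3,\quad n=n_1+n_2,\quad R=rn_3,\quad d_j=R\Big(n_j-\frac{r-1}2\Big),\quad d=d_1+d_2.$$
Thus $d=r(n_1+n_2-r+1)n_3$, $Rn/2\le d\le Rn$ and $d/2\le N\le d^2$.

Tensors are identified with vectors in $\mathbb R^N$, and $y\otimes x$ is the matrix $yx^T$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\sigma_i$ is the $i$th largest singular value. We write $\preceq$ for stochastic domination. The variables $\gamma\in\mathbb R$, $h\in\mathbb R^N$ and $G\in\mathbb R^{m\times N}$ are standard Gaussian, and $\chi_a$ is the length of a standard Gaussian vector in $\mathbb R^a$. Such variables are independent when they occur together.

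Apply the unitary discrete Fourier transform along the third mode. Keep one frontal slice from each conjugate pair, multiplied by $\sqrt2$. This gives an isometry $x\mapsto(X_k)_k$ from $\mathbb R^N$ onto $\bigoplus_k\mathbb F_k^{n_1\times n_2}$, where $\mathbb F_k$ is $\mathbb R$ or $\mathbb C$. We call the $X_k$ the *blocks* of $x$ and put $b_k=\dim_{\mathbb R}\mathbb F_k$, so that $\sum_kb_k=n_3$.

**Definition 1 (Tubal rank).** The tubal rank of $x$ is $\max_k\operatorname{rank}X_k$. We write $\mathbb W$ for the set of unit tensors of tubal rank at most $r$, and
$$\|a\|_{(r)}=\max_{x\in\mathbb W}\langle a,x\rangle=\Big(\sum_k\sum_{i\le r}\sigma_i(a_k)^2\Big)^{1/2},$$
where the $a_k$ are the blocks of $a$.

The set $\mathbb W$ is invariant under the group $\mathbb G$ of maps $(X_k)\mapsto(P_kX_kQ_k)$ with $P_k,Q_k$ unitary over $\mathbb F_k$.

**Definition 2 (Measurement ensemble).** Let $\xi$ have mean $0$ and variance $1$. The $\xi$-ensemble is $\mathfrak M(x)=m^{-1/2}Ax$, where the entries of $A\in\mathbb R^{m\times N}$ are independent copies of $\xi$.

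With $s_+(A)=\max_{x\in\mathbb W}\|Ax\|$ and $s_-(A)=\min_{x\in\mathbb W}\|Ax\|$, we have
$$\delta_r=\max\{s_+^2/m-1,\ 1-s_-^2/m\}.$$

**Definition 3 (Threshold).** For $a=(a_0,a_1,a_2)\in[0,\infty)^3$, put
$$f_a(t)=\sum_{j=0}^2\sqrt{a_j+t^2}-t,\qquad \mathcal E(a)=\min_{\tau\ge0}\frac1\tau\int_0^\tau f_a(t)\,dt,$$
where the average at $\tau=0$ means $f_a(0)$. Write $\mathcal E=\mathcal E(m,d_1,d_2)$. The threshold $m_*(\delta)$ is the real solution $m$ of $\mathcal E^2=(1+\delta)m$.

The function $\mathcal E(a)$ is continuous, strictly increasing in each variable, and homogeneous of degree $1/2$. It satisfies
$$\sqrt{a_0}+\sqrt{\max(a_1,a_2)}\le\mathcal E(a)\le\sqrt{a_0}+\sqrt{a_1}+\sqrt{a_2}.\tag2$$
Hence $\mathcal E^2/m-1$ decreases strictly from $\infty$ to $0$ as $m$ grows. So $m_*$ is well defined, and it has the form $m_*=C_*(\delta,d_1/d)\,\delta^{-2}d$.

## 3 Probabilistic tools

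The first lemma concerns Gaussian vectors. KL denotes relative entropy.

**Lemma 1.**

(a) (Slepian, Gordon [3].) If two centered Gaussian processes have equal variances and the first has larger covariances, then the first has the stochastically smaller supremum. Moreover,
$$s_+(G)+\gamma\preceq\chi_m+\|h\|_{(r)},\qquad \chi_m-\|h\|_{(r)}\preceq s_-(G)+\gamma.$$

(b) (See [10].) Let $F$ be 1-Lipschitz and $g$ standard Gaussian. Then $\mathbb P(F(g)>\mathbb EF(g)+t)\le e^{-t^2/2}$. Every random vector $Y$ satisfies $\mathbb EF(Y)\le\mathbb EF(g)+\sqrt{2\,\mathrm{KL}(Y\|g)}$.

(c) (I-MMSE [11].) Let jointly distributed unit vectors $z_i$ be observed as $\sqrt{t_i}z_i+g_i$, with independent standard Gaussian noises. Let $\phi(t)$ be twice the relative entropy of the observations with respect to pure noise. Then $\phi$ is $C^1$ and convex in each variable, and $\partial_i\phi=\mathbb E\langle z_i,z_i'\rangle\in[0,1]$, where $(z_i')$ is a sample from the posterior.

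For a single vector $z$, we denote the function in (c) by $\kappa_z$.

**Lemma 2 (Random matrices).** Let $H$ be $n_1\times n_2$, with i.i.d. centered real or complex entries distributed as $\zeta$. The law of $\zeta$ may depend on $n$.

(a) $(\mathbb E\|H\|^4)^{1/4}\le C\sqrt n\,\|\zeta\|_{L^4}$.

(b) Suppose $\mathbb E|\zeta|^2=1$, $\mathbb E|\zeta|^6=O(1)$ and $n\to\infty$. Then $\|H\|\le\sqrt{n_1}+\sqrt{n_2}+o_P(\sqrt n)$, and the Marchenko–Pastur law holds if $n_1\asymp n_2$. For Gaussian $\zeta$, the least singular value is at least $|\sqrt{n_1}-\sqrt{n_2}|-o_P(\sqrt n)$.

(c) Let $\zeta$ be standard real or complex Gaussian with $\mathbb E|\zeta|^2=1$, and let $n_1\asymp n_2\asymp\theta^2$. Put $\omega=n_1n_2/\theta^2$ and $z=\theta^2+n+\omega$, and suppose $\limsup\omega/\theta^2<1$. Then, for unit vectors $u,v$,
$$\mathbb E\|\theta uv^*+H\|=\sqrt z+o(\sqrt n),$$
$$\log\det(I-H^*H/z)=\omega-\sum_{j=1}^2n_j\log(1+\omega/n_j)+o_P(n).$$

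Part (a) is Latała's bound [12] combined with the Hoffmann-Jørgensen inequality [13]. Part (b) is in [14], and the first formula in (c) is in [15]. The second follows by integrating the Marchenko–Pastur identity $\sum_i\sigma_i^2/(z-\sigma_i^2)=\omega+o_P(n)$.

**Lemma 3 (Concentration; see [10]).**

(a) A convex 1-Lipschitz function of independent variables bounded by $K$ deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/K^2}$.

(b) Let $Z=\sup_w\sum_ew_eB_e$, with the $B_e$ independent and centered. Suppose $|w_eB_e|\le K$ and each sum has variance at most $\varsigma^2$. Then $Z\le2\mathbb EZ+C(\varsigma\sqrt u+Ku)$ with probability at least $1-e^{-u}$.

(c) Let $Z$ be a function of independent variables $X_i$, and let $Z^{(i)}$ be its value after resampling $X_i$. If $\sum_i\mathbb E[(Z^{(i)}-Z)_+^2\mid X]\le v$, then $\mathbb P(Z\le\mathbb EZ-t)\le e^{-t^2/(4v)}$.

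## 4 Main results

We begin with a comparison inequality. It takes the place of the covering estimate in [2].

**Lemma 4.** In all dimensions and at every rank, $\|h\|_{(r)}+\gamma\preceq\chi_{d_1}+\chi_{d_2}$.

*Proof.* Consider one block of $h$, with $b=b_k$ and, say, $n_1\ge n_2$. Its ordered squared singular values have density proportional to
$$\prod_i\lambda_i^{b(n_1-n_2+1)/2-1}e^{-\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j)_+^b.$$
This density is log-supermodular, so increasing functions are positively correlated under it [16]. Given $\lambda_1$, the other eigenvalues have the density for size $(n_1-1)\times(n_2-1)$, reweighted by the decreasing function $\prod_{j>1}(\lambda_1-\lambda_j)_+^b$. They are therefore stochastically smaller than the eigenvalues for that size. By induction, $(\sigma_1,\dots,\sigma_r)$ is dominated by the vector of norms of *independent* Gaussian matrices of sizes $(n_1-i)\times(n_2-i)$, $0\le i<r$.

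Next we remove the complex blocks, as in [17]. For $p\ge q$, a $p\times q$ matrix with standard Gaussian real coordinates has the singular values of a bidiagonal matrix with independent entries. The diagonal is $\chi_{bp},\chi_{b(p-1)},\dots$ and the subdiagonal is $\chi_{b(q-1)},\dots,\chi_b$. Entrywise comparison shows that the norm in the complex $p\times q$ case is dominated by the norm in the real $2p\times2q$ case.

Thus $\|h\|_{(r)}\preceq(\sum_i\|G_i\|^2)^{1/2}$, where the $G_i$ are independent real Gaussian matrices with $d_1$ rows and $d_2$ columns in total. For unit vectors $u_i,v_i$ and a nonnegative unit vector $(s_i)$, compare the processes
$$\sum_is_iu_i^TG_iv_i+\gamma\qquad\text{and}\qquad\sum_is_i\big(\langle g_i,u_i\rangle+\langle g_i',v_i\rangle\big),$$
with $g_i,g_i'$ independent standard Gaussian vectors. Both have variance $2$. The difference of their covariances is
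$$1-\sum_is_is_i'+\sum_is_is_i'(1-\langle u_i,u_i'\rangle)(1-\langle v_i,v_i'\rangle)\ge0.$$
The supremum of the second process is at most $\chi_{d_1}+\chi_{d_2}$, so Lemma 1(a) finishes the proof. ∎

**Theorem 1.**

(a) For the Gaussian ensemble, in all dimensions, with probability at least $1-\varepsilon$,
$$\delta_r\le\frac{\big(\mathcal E+1+\sqrt{2\log(2/\varepsilon)}\big)^2}{m}-1.$$

(b) Fix $\xi$ with $\mathbb E\xi^6<\infty$. Let $n_1+n_2\to\infty$ and $m\asymp d$, with $r$ and $n_3$ arbitrary. Then the $\xi$-ensemble satisfies
$$\delta_r\le\mathcal E^2/m-1+o_P(1).$$

(c) If, in addition, $r=o(n_1+n_2)$, then
$$\delta_r=\mathcal E^2/m-1+o_P(1).$$

**Corollary 1.** Fix $\delta,\eta\in(0,1)$ and $\xi$ with $\mathbb E\xi^6<\infty$, and let $n_1+n_2\to\infty$.

- If $m\ge(1+\eta)m_*(\delta)$, then $\mathbb P(\delta_r\le\delta)\to1$.
- If $m\le(1-\eta)m_*(\delta)$ and $r=o(n_1+n_2)$, then $\mathbb P(\delta_r\le\delta)\to0$.

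**Remark 1.** When $r=o(n)$ we have $d\sim r(n_1+n_2+1)n_3$, so $C_*$ is the asymptotically optimal constant in the first term of (1). Gordon's theorem corresponds to the choice $\tau=0$ in Definition 3. This choice is strictly worse when $n_1\asymp n_2$, because $f_a'(0)=-1$ for positive $a_j$.

**Remark 2.** The exponent six is optimal. Coordinate tensors have tubal rank one, so $\delta_r\ge\max_{i,j}A_{ij}^2/m-1$. Take $n_1=n_2$, fixed $r,n_3$, and $m\asymp d$. Then $A$ has order $m^3$ entries. If $t^6\,\mathbb P(|\xi|>t)\to\infty$, it follows that $\delta_r\to\infty$ in probability. Such a $\xi$ can have all moments of order less than six.

**Remark 3.** The passage from comparison inequalities to exponential moments in Section 4.1 is Stojnic's lifting [7]. In Section 4.2 we plant a signal that costs negligible entropy and then maximize near it. This is suggested by the relation between detection and maximum likelihood in rank-one tensor PCA [18]. Section 4.3 adapts the truncation and the treatment of large coordinates in [9]; see also [19].

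### 4.1 The Gaussian upper bound

Let $\mu(s)$ be the derivative of $\log\mathbb Ee^{s\chi_a}$. It is the mean of $t$ under the density proportional to $t^{a-1}e^{st-t^2/2}$ on $(0,\infty)$. Integration by parts gives $\mathbb Et^2=a+s\mu$. It also gives $\mu-s=(a-1)\mathbb Et^{-1}$ for $a\ge2$, and $\mu\ge s$ for $a=1$. By Jensen's inequality, $a-1\le\mu^2-s\mu\le a$. Hence
$$s/2+\sqrt{a-1}\le\mu(s)\le s/2+\sqrt{a+s^2/4}\qquad(s\in\mathbb R).$$
For $c>0$, Lemmas 1(a) and 4 now yield
$$c\,\mathbb Es_+(G)\le\log\mathbb Ee^{c(\chi_m+\chi_{d_1}+\chi_{d_2})}-c^2\le\int_0^cf_{(m,d_1,d_2)}(s/2)\,ds,$$
$$-c\,\mathbb Es_-(G)\le\log\mathbb Ee^{c(-\chi_m+\chi_{d_1}+\chi_{d_2})}-c^2\le\int_0^c\big[f_{(m,d_1,d_2)}(s/2)-\sqrt m-\sqrt{m-1}\big]ds.$$
Optimizing over $c$ gives
$$\mathbb Es_+(G)\le\mathcal E,\qquad\mathbb Es_-(G)\ge2\sqrt m-\mathcal E-1.\tag3$$
Both $s_+$ and $s_-$ are 1-Lipschitz in the Frobenius norm. Theorem 1(a) follows from (3), Lemma 1(b) and the inequality
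$$1-(1-t)_+^2\le(1+t)^2-1\qquad(t\ge0).\tag4$$

### 4.2 The Gaussian lower bound

**Proposition 1.** If $n\to\infty$, $r=o(n)$ and $m\asymp d$, then $\mathbb Es_+(G)\ge\mathcal E-o(\sqrt d)$.

By passing to subsequences, we may assume that $(m,d_1,d_2)/d\to\nu=(\nu_0,\nu_1,\nu_2)$.

Suppose first that $\nu_2=0$. The tensors supported on $r$ fixed lateral slices have tubal rank at most $r$ and form a subspace of dimension $Rn_1\ge d_1$. The Marchenko–Pastur law then gives $\mathbb Es_+(G)\ge\sqrt m+\sqrt{d_1}-o(\sqrt d)$, which suffices by (2). The case $\nu_1=0$ is symmetric.

From now on all $\nu_j$ are positive, so $n_1\asymp n_2$. Put $J(q)=-q-\log(1-q)$ and
$$\lambda_*=\inf_{q\in(0,1)^3}\frac{\sum_{j=0}^2\nu_jJ(q_j)}{q_0q_1q_2}.$$

**Lemma 5.** The infimum is attained, and a minimizer satisfies
$$\sqrt{\lambda_*q_0q_1q_2}+\sum_j\sqrt{\nu_j(1-q_j)}\ge\mathcal E(\nu),\qquad\sum_j\frac{1-q_j}{2-q_j}<1.$$

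*Proof.* The ratio tends to infinity at the boundary, because $J(q)\ge q^2/2$ and $J(1)=\infty$. At a minimizer, define $\tau>0$ by
$$4\tau^2=\lambda_*q_0q_1q_2=\sum_j\nu_jJ(q_j).$$
Stationarity gives $\nu_jq_j^2/(1-q_j)=4\tau^2$ for each $j$. With $\rho_j=\sqrt{\nu_j+\tau^2}$, this means $1-q_j=(\rho_j-\tau)/(\rho_j+\tau)$. Consequently
$$\sqrt{\nu_j(1-q_j)}=\rho_j-\tau,\qquad\nu_jJ(q_j)=4\int_0^\tau\sqrt{\nu_j+t^2}\,dt-4\tau\rho_j+2\tau^2.$$
Summing the last identity over $j$ gives $\int_0^\tau f_\nu=\tau f_\nu(\tau)$. Hence $f_\nu(\tau)\ge\mathcal E(\nu)$, and strict convexity of $f_\nu$ forces $f_\nu'(\tau)>0$. The left sides of the two claimed inequalities equal $f_\nu(\tau)$ and $1-f_\nu'(\tau)/2$, respectively. ∎

For $U=(U_k)$ and $V=(V_k)$ with $U_k\in\mathbb F_k^{n_1\times r}$ and $V_k\in\mathbb F_k^{n_2\times r}$, let $x(U,V)$ be the tensor with blocks $\sqrt{b_k/R}\,U_kV_k^*$. We call $U$ a *frame* if every $U_k$ has orthonormal columns.

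The planted signal is $y\otimes x$. Here $x=x(U,V)\in\mathbb W$, the frames $U,V$ are uniform, $y$ is uniform on the unit sphere of $\mathbb R^m$, and all three are independent.

The next lemma is a bound for spherical integrals of sublinear rank; compare [20].

**Lemma 6.** Let $\Theta(s)=\max_{q_1,q_2\in[0,1)}[sq_1q_2-\nu_1J(q_1)-\nu_2J(q_2)]$. Uniformly for bounded $s\ge0$,
$$\kappa_y(sm)\le m(s-\log(1+s))+o(m),\qquad\kappa_x(sd)\le d\,\Theta(s)+o(d).$$

*Proof.* After normalization all these functions are 1-Lipschitz, so it suffices to treat a fixed $s$. We use Cramér's estimate
$$-2\log\mathbb P(\chi_\ell^2\ge p)=p-\ell-\ell\log(p/\ell)+o(\ell)\qquad(\ell\le p=O(\ell)).\tag5$$

The moment generating function of a symmetric variable increases on $[0,\infty)$. Writing a Gaussian vector as its length times a uniform direction $y'$, we obtain for any fixed $Y$
$$\mathbb P(\chi_m^2\ge p)\,\mathbb E_{y'}e^{\sqrt{sm}\langle Y,y'\rangle}\le e^{sm\|Y\|^2/(2p)}.$$
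The likelihood ratio is $e^{-sm/2}$ times the expectation on the left. Take $Y=\sqrt{sm}\,y+g$ and $p=\mathbb E\|Y\|^2=(1+s)m$. Then (5) gives the first bound.

For the second bound, put $\theta^2=sd/R$, and let $\omega,z$ be as in Lemma 2(c). Assume first that $s^2>\nu_1\nu_2$. The blocks are independent, and each observed block is $\sqrt b\,Y$ with $Y=\theta U_kV_k^*+H$. We have
$$\|Y\|\le\max_{e,e'}\|\theta(U_ke)(V_ke')^*+H\|,$$
where $e,e'$ range over the unit vectors of $\mathbb F_k^r$. Nets of fixed mesh for these vectors have size $e^{O(r)}$. Lemmas 1(b) and 2(c) therefore give $\|Y\|\le\sqrt z+o_P(\sqrt n)$.

The likelihood ratio of the block is
$$\Lambda=e^{-br\theta^2/2}\,\mathbb E_{u,v}\exp\Big(b\theta\sum_{i\le r}\operatorname{Re}u_i^*Yv_i\Big),$$
where $(u_i)$ and $(v_i)$ are uniform orthonormal systems. Given the earlier columns, $u_i$ and $v_i$ are uniform on spheres in subspaces of real dimensions at least $b(n_1-r)$ and $b(n_2-r)$. Compression to subspaces does not increase singular values. So, whenever $p_1p_2>\theta^2\|Y\|^2$, the Gaussian comparison used above bounds the conditional expectation of the $i$th factor by
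$$\det\Big(I-\frac{\theta^2Y^*Y}{p_1p_2}\Big)^{-b/2}\prod_{j=1}^2\mathbb P\big(\chi^2_{b(n_j-r)}\ge bp_j\big)^{-1}.$$
Take $p_j=(1+\eta)(\theta^2+n_j)$, so that $p_1p_2=(1+\eta)^2\theta^2z$. Since $\sigma_{i+r}(Y)\le\sigma_i(H)$, the logarithm of the determinant is at least $\log\det(I-H^*H/z)-O_\eta(r)$ with probability tending to one. Exceptional events contribute $o(rn)$ to the upper bound for $\mathbb E\log\Lambda$, because $\log\Lambda\le br\theta\|Y\|$.

Sum over the blocks, use (5) and Lemma 2(c), and let $\eta\to0$. With $q_j=(\theta^2-\omega)/(\theta^2+n_j)$, we get
$$\kappa_x(sd)/R\le\theta^2-\omega+\sum_{j=1}^2n_j\log(1-q_j)+o(n).$$
Since $\theta^2-\omega=\theta^2q_1q_2+n_1q_1+n_2q_2$, this proves the claim for $s^2>\nu_1\nu_2$. The normalized bound tends to zero as $s^2\downarrow\nu_1\nu_2$. Smaller $s$ are then covered by monotonicity, as $\Theta\ge0$. ∎

We now pass from $x$ to $y\otimes x$. The proof uses a maximum principle in the spirit of [21] and the overlap concentration argument of [22].

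**Lemma 7.** $\kappa_{y\otimes x}(\lambda_*d)=o(d)$.

*Proof.* Put $\lambda=\lambda_*d$ and fix $\eta\in(0,1/2)$. Define
$$J_\eta(q)=\max_{\eta\le v\le1/\eta}[qv-v+\log(1+v)],\qquad M=\max_{0\le q\le1}[\kappa_x(\lambda q)-mJ_\eta(q)]\ge0.$$
The definition of $\lambda_*$ gives $\Theta(\lambda_*q)\le\nu_0J(q)$, and $J_\eta\uparrow J$ as $\eta\downarrow0$. By Lemma 6 and Dini's theorem, $\limsup M/d$ tends to zero with $\eta$. It therefore suffices to prove
$$\kappa_{y\otimes x}(\lambda)\le M+\eta(2m+\lambda)+o(m).\tag6$$

*Step 1: a maximum principle.* Consider the convex $C^2$ function
$$\psi(v)=v-\log(1+v)+K\big[(\eta-v)_+^3+(v-1/\eta)_+^3\big].$$
Choose $K$ so large that $\psi'<0$ on $[0,\eta/2]$ and $\psi'>1$ on $[2/\eta,\infty)$. Let $\phi$ be the function of Lemma 1(c) for the triple $(y\otimes x,y,x)$. On $[0,1-\eta]\times[0,3/\eta]\times[0,\lambda]$, set
$$D(u,v,s)=\phi\big(u\lambda,(1-u)mv,(1-u)s\big)-(1-u)[m\psi(v)+\kappa_x(s)]-u(M+\eta m).$$
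Lemma 6 gives $D(0,v,s)\le o(m)$ uniformly. If the maximum of $D$ is attained at $u=0$, then $D(1-\eta,1,0)\le o(m)$. This implies (6), since the derivatives of $\phi$ lie in $[0,1]$.

Suppose instead that the maximum is attained with $u>0$. At that point, let $(y',x')$ be a posterior sample, and put
$$Q=\langle y,y'\rangle,\quad Q'=\langle x,x'\rangle,\quad q=\mathbb EQ,\quad q'=\mathbb EQ'.$$
By the first-order conditions and convexity, $v$ minimizes $\psi(v)-qv$ and $s$ minimizes $\kappa_x(s)-q's$ on their intervals. In particular,
$$v\in[\eta/2,2/\eta],\qquad\psi(v)-qv\le-J_\eta(q),\qquad\kappa_x(s)-q's\le\kappa_x(\lambda q)-\lambda qq'.$$
Therefore
$$0\le\partial_uD=\lambda\,\mathbb EQQ'+m(\psi(v)-qv)+\kappa_x(s)-q's-M-\eta m\le\lambda\operatorname{Cov}(Q,Q')-\eta m.$$
We show that $\operatorname{Var}Q\to0$, which is a contradiction for large $m$.

*Step 2: concentration of $Q$.* Constants may now depend on $\eta$. Put $\sigma=\sqrt{(1-u)mv}\asymp\sqrt m$, so that the second observation is $\sigma y+g$. Let $F(\sigma)$ be the log-likelihood ratio of all three observations as a function of $\sigma$ alone, so that $\phi=2\mathbb EF$. Let $T=\langle g,y'\rangle+2\sigma Q$. Writing $\mathbb E'$ and $\operatorname{Var}'$ for posterior moments, we have
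$$F'=\mathbb E'T-\sigma,\qquad F''=\operatorname{Var}'T+2\mathbb E'Q-1\ge-3.$$
The term $(1-u)m\psi(v)$ has bounded second derivative in $\sigma$. Maximality of $D$ thus gives, for $|t|\le c\sqrt m$,
$$\mathbb E[F(\sigma+t)+F(\sigma-t)-2F(\sigma)]\le Ct^2.\tag7$$
In particular, $\mathbb E\operatorname{Var}'T\le C$.

Given the signal, $F(\sigma+t)$ is $O(\sqrt m)$-Lipschitz in the noise. By invariance under rotations and $\mathbb G$, its conditional law does not depend on the signal. Hence $\operatorname{Var}F(\sigma+t)\le Cm$. Since $F''\ge-3$, the derivative $F'(\sigma)$ lies between the left and right difference quotients of step $t>0$, up to $O(t)$. Together with (7), this gives $(\operatorname{Var}F')^{1/2}\le C(t+\sqrt m/t)$. Taking $t=m^{1/4}$, we conclude that $\operatorname{Var}T\le C\sqrt m$.

Finally, let $y''$ be a second posterior sample. By Bayes' rule, $\langle y',y''\rangle$ has the law of $Q$. Gaussian integration by parts gives
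$$\mathbb E[(Q-q)\langle g,y'\rangle]=\sigma\,\mathbb E[(Q-q)(1-\langle y',y''\rangle)]\ge-\sigma\operatorname{Var}Q.$$
So $\operatorname{Cov}(Q,T)\ge\sigma\operatorname{Var}Q$, and therefore $\operatorname{Var}Q\le\operatorname{Var}T/\sigma^2\le C/\sqrt m$. ∎

*Proof of Proposition 1.* Let $Y=\sqrt{\lambda_*d}\,y\otimes x+G$. By Lemmas 1(b) and 7,
$$\mathbb Es_+(G)\ge\mathbb Es_+(Y)-o(\sqrt d).$$
We construct test vectors for $Y$ by revealing $G$ in stages, which is a form of Bolthausen's conditioning method [23].

*Step 1: revealing $G$.* Define increasing sets of binary trees by $\mathbb T_0=\{\circ\}$ and $\mathbb T_{l+1}=\{\circ\}\cup\mathbb T_l^2$, and fix $l$. To each $w\in\mathbb T_{l+1}$ we attach a unit vector $y_w$ and frames $U_w,V_w$. Start with $(y_\circ,U_\circ,V_\circ)=(y,U,V)$.

Take the pairs $w=(a,c)\in\mathbb T_l^2$ in order of increasing depth. For each pair, reveal in turn the projections of $G$ on the subspaces
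$$\{y'\otimes x(U_a,V_c)\},\qquad\{y_a\otimes x(U',V_c)\},\qquad\{y_a\otimes x(U_c,V')\}.$$
We call these types $0$, $1$ and $2$. Here $y'$ ranges over the vectors orthogonal to all $y$'s constructed so far. Likewise, the columns of $U_k'$ and $V_k'$ are orthogonal to those of all existing frames on the same side.

The first projection is a positive multiple of $y_w\otimes x(U_a,V_c)$, which defines $y_w$. The second has the form $y_a\otimes(W_kV_{c,k}^*)_k$, and we let $U_{w,k}$ be the polar factor of $W_k$. The third defines $V_w$ in the same way.

All these subspaces are mutually orthogonal. Two of the same type differ in a fixed factor. For two of different types, the free factor of the later one is orthogonal to the corresponding fixed factor of the earlier one. Hence each projection is conditionally standard Gaussian in its subspace, and the unrevealed part of $G$ has conditional mean zero.

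Among the products $y_{w_0}\otimes x(U_{w_1},V_{w_2})$, a projection of type 1 is orthogonal to all except $y_a\otimes x(U_w,V_c)$. Since $r=o(n_1)$, the singular values of $W_k$ are $(1+o(1))\sqrt{b_kn_1}$ in mean. The expected inner product with this one product is therefore
$$\sum_k\sqrt{b_k/R}\;\mathbb E\sum_{i\le r}\sigma_i(W_k)=(1+o(1))\sqrt{Rn_1}=(1+o(1))\sqrt{\nu_1d}.$$
The same holds for types $0$ and $2$, with $\nu_0$ and $\nu_2$.

*Step 2: the test vectors.* Take $q$ from Lemma 5. For $j\in\{0,1,2\}$, let $j'<j''$ be the other two indices, and set
$$\alpha_j(\circ)=\sqrt{q_j},\qquad\alpha_j(a,c)=\sqrt{1-q_j}\,\alpha_{j'}(a)\alpha_{j''}(c).$$
The sums $\pi_j^l=\sum_{w\in\mathbb T_l}\alpha_j(w)^2$ satisfy $\pi_j^{l+1}=q_j+(1-q_j)\pi_{j'}^l\pi_{j''}^l$. They increase to limits $1-e_j\le1$, and $e_j\le(1-q_j)(e_{j'}+e_{j''})$. Equivalently,
$$e_j\le\frac{1-q_j}{2-q_j}(e_0+e_1+e_2).$$
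Summing over $j$ and using Lemma 5 shows that every $e_j$ is zero.

Let $\hat y=\sum\alpha_0(w)y_w$ and $\hat x=x\big(\sum\alpha_1(w)U_w,\sum\alpha_2(w)V_w\big)$, with sums over $\mathbb T_{l+1}$. Both have norm at most one, and $\hat x$ has tubal rank at most $r$. By Step 1,
$$\frac{\mathbb Es_+(Y)}{\sqrt d}\ge\frac{\mathbb E\langle\hat y,Y\hat x\rangle}{\sqrt d}\longrightarrow\sqrt{\lambda_*q_0q_1q_2}+\sum_j\sqrt{\nu_j(1-q_j)}\,\pi_{j'}^l\pi_{j''}^l.$$
Let $l\to\infty$ and apply Lemma 5. ∎

### 4.3 Ensembles with finite sixth moment

Here $n\to\infty$ and $m\asymp d$, while $r$ is arbitrary. Rounding rank-$r$ factorizations of the blocks shows that subsets of $\mathbb W$ have $d^{-10}$-nets of size $e^{O(d\log d)}$. The same is true for subsets of the unit ball of $\mathbb R^m$. Passing to such nets costs $o(1)$ below.

**Lemma 8 (Truncation).** Let $A'$ be obtained from $A$ by zeroing the entries of modulus greater than $d^{0.1}$ and recentering. Then $s_+(A-A')=o_P(\sqrt d)$.

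*Proof.* Consider first the entries of modulus greater than $d^{0.4}$. Each occurs with probability $O(d^{-2.4})$. There are $O(d^2)$ rows and columns, each of length $O(d^2)$. With probability tending to one, none of them contains six such entries. Also $\max|A_{ij}|=o_P(\sqrt d)$, because $mN=O(d^3)$ and $\mathbb E\xi^6<\infty$. So these entries form a matrix of norm $o_P(\sqrt d)$. Its mean has norm $O(d^{-2}\sqrt{mN})=o(1)$.

What remains is a matrix $B$ with i.i.d. centered entries, bounded by $2d^{0.4}$, with $L^4$ norm at most $\varsigma=Cd^{-0.05}$. Let $c_\ell$ clip each coordinate at $\pm2^{-\ell}$, and write $v_\ell=c_\ell(v)-c_{\ell+1}(v)$. Choose $p$ with $4^p\asymp d$. For unit vectors $y,x$,
$$y\otimes x=\sum_{0\le\ell<p}\big[y_\ell\otimes c_\ell(x)+c_{\ell+1}(y)\otimes x_\ell\big]+c_p(y)\otimes c_p(x).$$
Both $y_\ell$ and $x_\ell$ are convex combinations of vectors $v$ of norm at most one with entries in $\{0,\pm2^{-\ell-1}\}$. There are $e^{O(4^\ell\log d)}$ such vectors.

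For a fixed $v\in\mathbb R^N$ of this kind, $\mathbb E\|Bv\|\le\varsigma\sqrt m$. For a fixed $v\in\mathbb R^m$, symmetrization and contraction [13] give
$$\mathbb E\sup_{x\in\mathbb W}\langle B^Tv,c_\ell(x)\rangle\le C\,\mathbb E\|B^Tv\|_{(r)}\le C\varsigma\sqrt d.$$
The last step is Lemma 2(a). Indeed, by Rosenthal's inequality, each block of $B^Tv$ has i.i.d. entries of $L^4$ norm $O(\varsigma)$.

Apply Lemma 3(b) with $K=Cd^{0.4}4^{-\ell}$ and $u=C4^\ell\log d$, and take a union bound over $v$. For the last term of the decomposition, apply it with $\ell=p$ to each point of a net of pairs $(y,x)$. With probability tending to one, each of the $O(\log d)$ terms contributes at most $C(\varsigma\sqrt{d\log d}+d^{0.4}\log d)$ to $s_+(B)$. The total is $o(\sqrt d)$. ∎

We have $|s_\pm(A)-s_\pm(A')|\le s_+(A-A')$. After rescaling by $1+o(1)$, we may thus assume for the proof of Theorem 1 that the entries of $A$ have mean zero, variance one, bounded sixth moment, and modulus at most $Cd^{0.1}$. Put $L=\lceil d^{2/3}\rceil$.

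**Lemma 9 (Replacement).** Let $i,j$ range over sets of size $e^{O(d\log d)}$. Let $z_{ij}$ be matrices with Frobenius norm at most $1$ and entries of modulus at most $1/L$, and let $t_{ij}\in\mathbb R$. Replacing $A$ by $G$ changes
$$\mathbb E\min_i\max_j[\langle A,z_{ij}\rangle+t_{ij}]$$
by $o(\sqrt d)$, uniformly in these data. This includes the case of a plain maximum.

*Proof.* With $\beta=\sqrt d\log^2d$, the function
$$F(A)=-\beta^{-1}\log\sum_i\Big(\sum_je^{\beta(\langle A,z_{ij}\rangle+t_{ij})}\Big)^{-1}$$
is within $O(\sqrt d/\log d)$ of the min-max. Its gradient is the average $\langle z\rangle_A$ of $z_{ij}$ under the associated probability weights on pairs. For an entry $e$, differentiation and Hölder's inequality give $|\partial_e^3F|\le C\beta^2\langle|z_e|^3\rangle_A$. Changing one entry by $O(d^{0.1})$ changes the weights by a bounded factor, since $\beta d^{0.1}/L\to0$.

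Along $A_t=\sqrt tA+\sqrt{1-t}\,G$, Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb EF(A_t)=\frac12\sum_e\mathbb E\big[t^{-1/2}A_e\,\partial_eF(A_t)-\partial_e^2F(A_t)\big].$$
Expand each summand in $A_e$ about zero. The leading terms cancel. The weights at $A_e=0$ are independent of $A_e$ and comparable to the actual weights. So the remainders sum to at most
$$C\beta^2\,\mathbb E\Big\langle\sum_e|z_e|^3\Big\rangle_{A_t}\le C\beta^2/L=o(\sqrt d).\qquad∎$$

*Proof of Theorem 1(b) and (c).*

*Step 1: cells.* By recording the $L$ largest coordinates, we cover $\mathbb W$ with $e^{O(L\log d)}$ nonempty cells
$$\mathbb K=\{x\in\mathbb W:\ \|x_S-v\|\le d^{-10},\ \|x_{S^c}\|_\infty\le L^{-1/2}\}.$$
Here $|S|=L$, the vector $v$ is supported on $S$, and $\|v\|\le1$. A subscript set means that the other coordinates are set to zero.

For a given cell, put $w=Av$. Its coordinates are i.i.d., with variance $\|v\|^2$ and fourth moment $O(\|v\|^4)$. Hence
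$$\mathbb E\max_{|I|=L}\big|\|w_{I^c}\|-\sqrt m\|v\|\big|\le C+L^{1/4}\,\mathbb E\|w\|_4=o(\sqrt d).\tag8$$
Given $w$ and $I$, rotation invariance shows that the law of the process
$$x\mapsto\|(Gx_{S^c}+w)_{I^c}\|\tag9$$
depends on $w$ only through $\|w_{I^c}\|$. Let $G'$ be a standard Gaussian $(m-L)\times N$ matrix. On $\mathbb K$, the process (9) can therefore be coupled with $x\mapsto\|G'x\|$. Given $w$, the expected uniform error is at most the maximum in (8) plus $o(\sqrt d)$.

*Step 2: upper bound on $s_+$.* Round the $L$ largest coordinates of a unit vector in $\mathbb R^m$ towards zero. This gives $e^{O(L\log d)}$ pairs $(I,u)$, with $|I|=L$ and $u$ supported on $I$. Put $t=\sqrt{1-\|u\|^2}$. Up to $o(1)$, $s_+(A)$ is at most the largest of the variables
$$\Phi_{I,u,\mathbb K}=\max_{x\in\mathbb K}\max_y\,\langle u+y,Ax\rangle,$$
where $y$ is supported on $I^c$, $\|y\|\le t$ and $\|y\|_\infty\le L^{-1/2}$. By Lemma 3(a), with probability tending to one all these variables lie within $Cd^{0.1}\sqrt{L\log d}=o(\sqrt d)$ of their means.

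Condition on the rows $I$ and the columns $S$, and apply Lemma 9 to the other entries. Then drop the constraint on $\|y\|_\infty$ and use Step 1. We obtain
$$\mathbb E\Phi_{I,u,\mathbb K}\le\mathbb E\,\Gamma(A^Tu)+o(\sqrt d),\qquad\Gamma(a)=\mathbb E\max_{x\in\mathbb W}\big[t\|G'x\|+\langle a,x\rangle\big].$$
The function $\Gamma$ is convex and $\mathbb G$-invariant, so it is nondecreasing in the singular values of the blocks. It is also 1-Lipschitz for $\|\cdot\|_{(r)}$. Thus
$$\Gamma(a)-\Gamma(a')\le\Big(r\sum_k\max_i\big(\sigma_i(a_k)-\sigma_i(a_k')\big)_+^2\Big)^{1/2}.$$
Take $a=A^Tu$ and $a'=\|u\|h$. The blocks $a_k$ and $a_k'$ each have i.i.d. entries, with equal variances and bounded sixth moments after normalization. By Lemma 2(b), each inner maximum is $o_P(n)$, uniformly in $u$ and $k$. Indeed, the Marchenko–Pastur law matches the interior quantiles, and the two edge bounds cover the extreme indices. The edge bounds alone suffice if $n_1/n_2$ tends to $0$ or $\infty$. Lemma 2(a) upgrades this to $o(n)$ in mean. Hence
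$$\mathbb E\,\Gamma(A^Tu)\le\mathbb E\,\Gamma(\|u\|h)+o(\sqrt d)\le\mathbb Es_+(G)+o(\sqrt d).$$
The last step is the Cauchy–Schwarz inequality, with $h$ appended to $G'$ as a row. By (3), $s_+(A)\le\mathcal E+o_P(\sqrt d)$.

*Step 3: lower bound on $s_-$.* Every $p\in\mathbb R^m$ satisfies
$$\max\{\langle y,p\rangle:\|y\|\le1,\ \|y\|_\infty\le L^{-1/2}\}\ge\min_{|I|=L}\|p_{I^c}\|.\tag{10}$$
To see this, let $I$ index the $L$ largest coordinates in modulus. If $p_{I^c}/\|p_{I^c}\|$ is feasible, use it. Otherwise use $L^{-1/2}\operatorname{sign}(p_I)$.

Fix a cell, and bound $\|Ax\|$ below by the left side of (10) with $p=Ax$. Condition on the columns $S$, apply Lemma 9, and then apply (10). By Lemma 1(b), moving the minimum over $I$ outside the Gaussian expectation costs $O(\sqrt{L\log d})$. Step 1 and (3) now give
$$\mathbb E\min_{x\in\mathbb K}\|Ax\|\ge\mathbb Es_-(G')-o(\sqrt d)\ge2\sqrt m-\mathcal E-o(\sqrt d).$$
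Let $Z=\min_{x\in\mathbb K}\|Ax\|^2$, attained at $x^*$. Replacing one row by an independent copy $a'$ raises $Z$ by at most $\langle a',x^*\rangle^2$. So Lemma 3(c) applies with $v=Cm$. A union bound over the cells yields
$$s_-(A)^2\ge(2\sqrt m-\mathcal E)_+^2-o_P(d).$$
Together with Step 2 and (4), this proves (b).

*Step 4: lower bound on $s_+$.* By invariance, a maximizer $(y,x)$ of $\langle y,Gx\rangle$ over unit $y$ and $x\in\mathbb W$ can be chosen with law invariant under rotations of $y$ and under $\mathbb G$. Then $\|y\|_\infty\le d^{-0.49}$ with probability tending to one.

Given the singular values $s_{ki}$ of the blocks of $x$, the singular vectors can be taken as independent uniform frames. Each coordinate of $x$ is then a sum of terms of $L^4$ norm at most $Cs_{ki}/\sqrt N$, whose joint law is invariant under sign changes. Khintchine's inequality gives $\mathbb E\|x\|_4^4\le C/N$. Hence $\|x\|_\infty\le d^{-0.2}$ with probability tending to one.

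Restricting the maximum to pairs with $\|y\|_\infty\|x\|_\infty\le1/L$ therefore lowers $\mathbb Es_+(G)$ by only $o(\sqrt d)$. Lemmas 9 and 3(a), applied to this restricted maximum, give
$$s_+(A)\ge\mathbb Es_+(G)-o_P(\sqrt d).$$
Part (c) now follows from Proposition 1. ∎

*Proof of Corollary 1.* By (2), $m_*\asymp d$. By continuity and compactness in $d_1/d$, there is $\delta'<\delta$ such that $\mathcal E^2/m-1\le\delta'$ for all $m\ge m_0=\lceil(1+\eta)m_*\rceil$.

Suppose first that $m_0\le m\le2m_0$. By Theorem 1(b), $s_+(A)/\sqrt d$ is bounded in probability. The largest entry of $A$ has $L^6$ norm $O(\sqrt d)$, and $s_+$ is a norm. Symmetrization and the Hoffmann-Jørgensen inequality [13] therefore show that $s_+(A)/\sqrt d$ is bounded in $L^6$. Hence $\mathbb E(\delta_r-\delta')_+\to0$, uniformly in this range of $m$.

For larger $m$, split the rows into groups with sizes in $[m_0,2m_0]$. The constant $\delta_r$ is at most a weighted mean of the constants of the groups, so again $\mathbb E(\delta_r-\delta')_+\to0$. This proves the first assertion.

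For $d/2\le m\le(1-\eta)m_*$, the second assertion follows from Theorem 1(c). If $m<d/2$, then $A$ has a kernel vector in $\mathbb W$, because $\mathbb W$ contains the unit sphere of a subspace of dimension $R\max(n_1,n_2)\ge d/2$. In that case $\delta_r\ge1$. ∎

## 5 Numerical evaluation

The threshold is obtained from a one-dimensional minimization. Let $n_1=n_2$. As $m/d\to\infty$,
$$\frac{\mathcal E-\sqrt m}{\sqrt{d/2}}\longrightarrow E=\min_{\tau>0}\frac1\tau\int_0^\tau\big(2\sqrt{1+t^2}-t\big)dt\approx1.794.$$
Hence $C_*(\delta,1/2)\to2E^2\approx6.44$ as $\delta\to0$. The table compares $C_*$ with the constant $2(1+\sqrt{1+\delta})^2$ given by Gordon's theorem. The entries are rounded values of these formulas; no simulation is involved.

| $\delta$ | $\to0$ | $0.1$ | $0.25$ | $0.5$ |
|---|---|---|---|---|
| Sharp constant $C_*$ | 6.44 | 6.78 | 7.29 | 8.10 |
| Gordon's constant | 8 | 8.40 | 8.97 | 9.90 |

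For example, at sublinear rank the property $\delta_r\le1/2$ appears at $m\approx32.4\,d$, for Gaussian, Bernoulli and all other ensembles with finite sixth moment.

## 6 Conclusion and future work

We have determined the number of measurements at which an i.i.d. ensemble acquires the t-RIP, including the leading constant, for every sublinear tubal rank and every $n_3$. The threshold is the same for all distributions with finite sixth moment, and no smaller moment exponent suffices in general.

Two questions remain open. For rank proportional to $n_1+n_2$, we have only an upper bound on the threshold. For non-Gaussian ensembles our statements are asymptotic, and it would be useful to combine the sharp constant with the $\log(1/\varepsilon)$ dependence of (1) in the sub-Gaussian case.
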